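# A Complexity Trichotomy for Clique Partitioning with a Fixed Cardinality Bound on Graph Classes Closed under Blow-ups

Claude

*Autonomous unpublished manuscript*

**Key words:** graph partitioning, cardinality constraint, submodular functions, complexity classification

## 1. Introduction

We ask on which graphs a cheapest partition into cliques of bounded size can be found in polynomial time. We answer this for every fixed size bound and every graph class that is closed under deleting and duplicating nodes. The answer is an explicit finite list of graph families. If the class contains none of these families entirely, then one algorithm solves the problem for all cost functions with the exchange properties of Correa, Megow, Raman, and Suchan [5]. Otherwise the problem is NP-hard already for the maximum function. For this function we also determine when the hardness is strong, assuming that NP is not contained in quasi-polynomial time.

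An instance of PCliq$(G,f,B)$ consists of a graph $G=(V,E)$ with $n$ nodes, a set function $f:2^V\to\mathbb R_{\ge0}$ given by a value oracle, and a bound $B$. We seek a partition of $V$ into cliques $Q_1,\dots,Q_\ell$ of size at most $B$ that minimizes $\sum_i f(Q_i)$. The case $B=2$ is a weighted matching problem. **Throughout, $B\ge3$ is a fixed constant.**

The *exchange properties* of [5] require the following for all $X,Y\subseteq V$ with $f(X)\ge f(Y)$ and all $u,v\notin X\cup Y$:

$$f(X+u)+f(Y+v)\le f(X+v)+f(Y+u)\quad\text{if } f(u)\ge f(v),\tag{E1}$$
$$f(X+u)\ge f(Y+u).\tag{E2}$$

Submodular functions with these properties include the costs of chromatic entropy and probabilistic coloring [5]. They also include the *maximum function* $f(Q)=\max_{v\in Q}w(v)$, for which we take positive integer weights and write PCliq$(G,\max,B)$. Our polynomial time algorithm uses only (E1) and (E2).

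A *blow-up* of a graph $F$ replaces every node by a possibly empty clique of *copies*. Copies of different nodes are adjacent exactly if these nodes are. A graph class is *closed* if it contains all blow-ups of its members. In batch scheduling, $F$ says which job types are compatible, and closure allows any number of jobs of each type. Complete, proper interval, interval, circular arc, chordal, permutation, and perfect graphs all form closed classes, as do cographs.

Correa et al. [5] solve the problem on complete graphs by sorting and grouping greedily. They also treat proper interval graphs with few distinct values, and they turn any $c$-approximation for the problem without size bound into a $(c+1)$-approximation; see also [4]. On interval graphs the problem is polynomial for unit costs [2], and it is polynomial without the size bound [8]. Nonner [10] shows that PCliq$(G,\max,3)$ is NP-hard on interval graphs and gives an approximation scheme there for fixed $B$. Bampis, Kononov, Lucarelli, and Milis [1] give approximations for the maximum function on complements of trees and of bipartite graphs. Each of these exact algorithms and hardness results concerns one particular class, and we know of no earlier classification.

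## 2. Our Results

Write $[t]=\{1,\dots,t\}$. Besides *stars* and *paths*, the classification involves two kinds of graphs.

- A *corona* is a clique with one pendant node attached to each of its nodes.
- The *ladder* $L_{p,t}$ has nodes $(k,i)$ with *column* $k\in\mathbb Z_p$ and *row* $i\in[t]$. Its only non-adjacent pairs are $(k,i),(k+1,j)$ with $i<j$.

Thus $L_{1,t}$ is an independent set, and $L_{2,t}$ consists of two cliques joined by a perfect matching. We call the graphs $L_{p,t}$, $t\ge1$, the *$p$-ladders*.

**Theorem 2.1.** Fix $B\ge3$ and a closed class $\mathcal G$. Exactly one of the following cases holds.

1. $\mathcal G$ misses some star, some path, some corona, and some $p$-ladder for each $p=2,\dots,B-1$. Then PCliq$(G,f,B)$ is solvable in polynomial time on $\mathcal G$ for all $f$ satisfying (E1) and (E2).
2. $\mathcal G$ misses some star, some path, and some corona, but contains all $p$-ladders for some $p\in\{2,\dots,B-1\}$. Then PCliq$(G,\max,B)$ is NP-hard on $\mathcal G$. It is solvable in time $n^{O(\log(nW))}$, where $W$ is the largest weight.
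3. $\mathcal G$ contains all stars, all paths, or all coronas. Then PCliq$(G,\max,B)$ is strongly NP-hard on $\mathcal G$.

We give the two algorithms first and then the reductions.

### 2.1 Optimal algorithm for graphs without long ladders

Number the nodes $1,\dots,n$ so that $f(1)\ge\dots\ge f(n)$. A *cut* $c$ divides them into *heavy* nodes $1,\dots,c$ and *light* nodes $c+1,\dots,n$. It *splits* a set that contains nodes of both kinds. The *width* of a partition is the largest number of its sets split by one cut. The greedy partition of a complete graph has width at most one.

**Algorithm NARROW$(\beta)$**

(i) Form a digraph on all sets $[c]\cup Z$ with $0\le c\le n$, $Z\subseteq V$, and $|Z|\le B\beta$.

(ii) For two such sets $X\subsetneq X'$, add an arc from $X$ to $X'$ of length $f(X'\setminus X)$ if $X'\setminus X$ is a clique of size at most $B$.

(iii) Return the cliques on a shortest path from $\emptyset$ to $V$.

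The algorithm takes time $n^{O(B\beta)}$, and it is optimal whenever some optimal partition has width at most $\beta$. To see this, order the cliques of that partition by their smallest nodes. Consider an initial segment of this order, and let $c+1$ be the first node it does not cover. Every covered node beyond $c$ lies in a clique split by $c$, so there are at most $B\beta$ such nodes. Hence the partition corresponds to a path in the digraph.

**Theorem 2.2.** For all $B$ and $t$ there is a constant $\beta$ with the following property. If $G$ has no induced $L_{p,t}$ for $p=1,\dots,B-1$, and $f$ satisfies (E1) and (E2), then some optimal partition has width at most $\beta$. Thus NARROW$(\beta)$ solves PCliq$(G,f,B)$ in polynomial time.

The cost function enters the proof only through the following lemma.

**Lemma 2.3.** Let $P,Q$ be disjoint sets with $f(P)\ge f(Q)$, and let $v\in P$ and $u\in Q$ satisfy $f(u)\ge f(v)$. Put $P'=P-v+u$ and $Q'=Q-u+v$. Then
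$$f(P')\ge f(P),\qquad f(Q')\le f(Q),\qquad f(P')+f(Q')\le f(P)+f(Q).$$

*Proof.* Let $X=P-v$ and $Y=Q-u$. Start from $f(u)\ge f(v)$ and add the elements of $X$ to both sides one at a time. By (E2) this gives the first inequality. Adding the elements of $Y$ gives the second. If $f(X)\ge f(Y)$, the third inequality is (E1). Otherwise (E2) gives $f(P')=f(X+u)\le f(Y+u)=f(Q)\le f(P)$, and we add the second inequality. ∎

*Proof of Theorem 2.2.* Give each set $P$ the *key* $\big(f(P),-\sum_{v\in P}v\big)$, and compare keys lexicographically. The *profile* of a partition is the list of its keys in non-increasing order. Choose an optimal partition whose profile is lexicographically largest among the optimal partitions with the same number of cliques.

Fix a cut. An *exchange* takes two sets $P,Q$, where the key of $P$ is at least that of $Q$, and swaps a light node of $P$ with a heavy node of $Q$. The sets need not be cliques. By Lemma 2.3, the total cost does not increase, the key of $P$ strictly increases, and the key of $Q$ strictly decreases. So the profile strictly increases. Consequently,

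$(\ast)$ *no nonempty sequence of exchanges turns the chosen partition into a partition into cliques.*

We contradict $(\ast)$ when the number of split cliques is sufficiently large in terms of $B$ and $t$.

*Step 1: a homogeneous family.* Keep only split cliques of one size $s$ that have the same number of heavy nodes. Write them as $Q_i=\{q_i^1,\dots,q_i^s\}$ with the heavy nodes first. We say that $q_i^k$ lies in *row* $i$ and *column* $k$. Each column is heavy or light, and there are at most $B-1$ columns of each kind.

Color each pair of rows $i<j$ by the set
$$D=\{(k,l): q_i^k\text{ and }q_j^l\text{ are not adjacent}\}.$$
By Ramsey's theorem we may keep $N\ge t$ rows whose pairs all have the same color $D$, where $N$ is as large as we need. We regard $D$ as a digraph on the columns.

There is no directed cycle, and in particular no loop, on the heavy columns. Indeed, a shortest such cycle has length $p\le B-1$ and spans no further arc. Its columns, restricted to $t$ rows, would induce $L_{p,t}$. The same holds for the light columns. So every column is a clique. Moreover, every nonempty set $C$ of columns of one kind contains

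- a *source*, each of whose nodes is adjacent to all nodes of $C$ in earlier rows, and
- a *sink*, each of whose nodes is adjacent to all nodes of $C$ in later rows.

*Step 2: eliminating columns.* A *$d$-packet* consists of a nonempty set $I$ of rows and a partition obtained from $\{Q_i:i\in I\}$ by exchanges, such that

- in each set, the heavy nodes form a clique and the light nodes form a clique, and
- each split set meets at most $d$ columns.

A sequence of packets is *ordered* if all rows of each packet precede all rows of the next.

We claim the following for $d=s,s-1,\dots,1$ and every $M$. If $N$ is large enough in terms of $s,d,M$, then there is an ordered sequence of $M$ $d$-packets with $(s!)^{s-d}$ rows each.

For $d=s$ take single rows. For the induction step it suffices to find, in every sufficiently long ordered sequence of such $d$-packets, $s!$ packets that combine into a $(d-1)$-packet. We can then do this in $M$ consecutive segments of the sequence.

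Number the sets within each packet. By the pigeonhole principle and Ramsey's theorem, there are $s!$ packets with the following property for every position $e$. Their $e$-th sets $P_1,\dots,P_{s!}$, listed in packet order, agree in the number of nodes they have in each column, and their keys are monotone. We treat each position separately. If its sets are not split, we leave them unchanged.

Suppose that they are split and that their keys are non-increasing. Let $k$ be a source of the heavy columns they meet, and let $l$ be a sink of the light columns they meet. Let each set have $\mu$ nodes in column $k$ and $\nu$ nodes in column $l$. Since $\mu+\nu\le s$, we can divide $P_1,\dots,P_{s!}$ into runs of $\mu+\nu$ consecutive sets. In each run, call the first $\mu$ sets *receivers* and the last $\nu$ sets *donors*.

For every receiver and every donor in the same run, exchange a node of column $l$ in the receiver with a node of column $k$ in the donor. These exchanges are legal, because keys of receivers only rise and keys of donors only fall. They have the following effect.

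- A receiver loses all its $\nu$ nodes of column $l$ and gains nodes of column $k$ from later rows. Since column $k$ is a source and a clique, the heavy nodes of the receiver still form a clique.
- A donor loses all its $\mu$ nodes of column $k$ and gains nodes of column $l$ from earlier rows. Since column $l$ is a sink and a clique, the light nodes of the donor still form a clique.

Each set now meets one column fewer. If the keys are increasing, we argue in the same way with the order of the rows reversed, which interchanges sources and sinks. This proves the claim.

A $1$-packet has no split set, so all its sets are cliques of size $s\le B$. Its original cliques were split, so it arises from them by at least one exchange. This contradicts $(\ast)$. ∎

### 2.2 A quasi-polynomial algorithm for bounded independence number

For the maximum function, excluding only large independent sets still gives logarithmic width.

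**Theorem 2.4.** Fix $B$ and $t$. On graphs without an independent set of size $t$, PCliq$(G,\max,B)$ is solvable in time $n^{O(\log(nW))}$.

*Proof.* Replace $w(v)$ by $(n^2+1)w(v)+v$ and renumber the nodes by decreasing weight. The new weights are distinct, and a partition that is optimal for them is optimal for the old weights.

Take such a partition and a cut, and let $z$ be the largest light weight. Put $\rho=B/(B-1)$. Every split clique has its cost in an interval $[z+\rho^j,z+\rho^{j+1})$ with $j\ge0$, and only $O(\log(nW))$ values of $j$ occur.

Suppose that the number of split cliques for one value of $j$ is sufficiently large in terms of $B$ and $t$. Keep those of one size $s$, and list the nodes of each by decreasing weight. Applying Ramsey's theorem $s$ times, we find $B$ of them whose $k$-th nodes form a clique for every $k\in[s]$. Replace these $B$ cliques by the $s$ new ones. The last new clique has only light nodes, so the new cost is less than
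$$(B-1)(z+\rho^{j+1})+z=B(z+\rho^j).$$
The old cost was at least this amount, a contradiction. Hence the width is $O(\log(nW))$, and NARROW applies. ∎

### 2.3 Strong NP-hardness for stars, coronas, and paths

All our reductions use a clique as a counter modulo $B$. For a set $S$ of weighted nodes, let $g(S)$ be the optimal cost when all nodes of $S$ are adjacent. If $n_S(y)$ nodes of $S$ have weight greater than $y$, then
$$g(S)=\int_0^\infty\lceil n_S(y)/B\rceil\,dy. \tag{1}$$
Indeed, at least $\lceil n_S(y)/B\rceil$ cliques cost more than $y$, and greedy grouping in sorted order attains this bound for all $y$. In particular, $g$ is monotone.

Consider *tokens* $1,\dots,T$. For $Y\subseteq[T]$ let $x_\tau=|Y\cap[\tau]|$. A *penalty* is a function of the form
$$\Phi(Y)=\sum_{\tau=1}^T h_\tau(x_\tau),\qquad h_\tau:\mathbb Z_B\to\mathbb Z.$$

**Lemma 2.5.** Let $\Phi$ be a penalty, and let $\Lambda$ be an integer exceeding $\max h_\tau-\min h_\tau$ for all $\tau$. Give token $\tau$ the weight $z_\tau=B\Lambda(T+1-\tau)$. In polynomial time we can compute a number $C$ and a set $S$ of $BT$ nodes, with positive integer weights at most $B\Lambda T$, such that
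$$g(S\cup Y)=C+\frac1B\sum_{\tau\in Y}z_\tau+\Phi(Y)\qquad\text{for all }Y\subseteq[T].$$
This cost is attained by a partition with at most one token in each set.

*Proof.* Put $z_{T+1}=0$. Divide the range between $z_\tau$ and $z_{\tau+1}$, from the top, into $B$ segments of lengths
$$\lambda_j=\Lambda+h_\tau(1-j)-h_\tau(-j),\qquad j=1,\dots,B.$$
These are positive integers with sum $B\Lambda$. For each segment, $S$ gets one node whose weight is the upper end of the segment. The range then contributes $\gamma(x_\tau)$ to (1), where
$$\gamma(x)=\sum_{j=1}^B\lambda_j\left\lceil\frac{(\tau-1)B+j+x}{B}\right\rceil .$$
When $x$ increases by one, only the term with $j\equiv-x \pmod B$ changes. Hence $\gamma(x+1)-\gamma(x)=\Lambda+h_\tau(x+1)-h_\tau(x)$, and $\gamma(x)-\Lambda x-h_\tau(x)$ is constant. Summing over $\tau$ gives the formula, since $\sum_\tau\Lambda x_\tau=\frac1B\sum_{\tau\in Y}z_\tau$.

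For the last statement, sort by weight and put tokens first in case of ties. Any two tokens are then separated by at least $B$ nodes of $S$, so greedy grouping keeps them apart. ∎

Now let $F$ be a graph and $R$ an independent set of $F$, whose nodes we call *registers*. Let each register $r$ have a penalty $\Phi_r$, and let each token have a *type*, which is a node of $F$ outside $R$. An *assignment* distributes the tokens into sets $Y_r$, $r\in R$, and has penalty $\sum_r\Phi_r(Y_r)$. It is *admissible* if the type of each token is adjacent to its register.

**Lemma 2.6.** Suppose that all values $h_\tau$ are polynomially bounded. In polynomial time we can construct a number $C$ and a blow-up $G$ of $F$, with polynomially bounded weights, whose optimal cost $\mathrm{Opt}$ satisfies
$$\min_{\text{all assignments}}\sum_r\Phi_r(Y_r)\ \le\ \mathrm{Opt}-C\ \le\ \min_{\text{admissible}}\sum_r\Phi_r(Y_r).$$
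If $F$ is a path on which registers and other nodes alternate, then the second inequality is an equality.

*Proof.* Apply Lemma 2.5 to every $\Phi_r$ with a common $\Lambda$, obtaining $S_r$ and $C_r$. The graph $G$ consists of the sets $S_r$, as copies of $r$, and the tokens, as copies of their types. Put $C=\sum_rC_r+\frac1B\sum_\tau z_\tau$. Every assignment satisfies
$$\sum_r g(S_r\cup Y_r)=C+\sum_r\Phi_r(Y_r).$$
For an admissible assignment, the partitions from Lemma 2.5 consist of cliques of $G$. This gives the upper bound.

Conversely, take any feasible partition. Each clique meets at most one set $S_r$. Give the clique to that register, or to any register if it meets none. This defines an assignment, and the cliques given to $r$ cost at least $g(S_r\cup Y_r)$. This gives the lower bound. On an alternating path, all tokens in a clique have the same type, so the assignment can be chosen admissible. ∎

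We first reduce from *exact cover by 3-sets*, which is NP-complete even if each element lies in at most three sets [6]. Let the sets be $X_1,\dots,X_m$ and the elements $1,2,\dots$, each lying in some set. Create a token for every pair $(e,j)$ with $e\in X_j$, and say that it *belongs* to $j$. Order the tokens by $e$, and let $\tau_e$ be the last token of element $e$. Define
$$\Phi_0(Y)=\sum_e \mathbf 1\big[x_{\tau_e}\not\equiv\tau_e-e \pmod B\big].$$

For $J\subseteq[m]$, let $Y(J)$ be the set of tokens that belong to no $j\in J$. Then $\Phi_0(Y(J))=0$ exactly if, for every element, the number of sets $X_j$ with $j\in J$ containing it is $1$ modulo $B$. This number is at most $3\le B$. Therefore
$$\Phi_0(Y(J))=0\iff J\text{ is an exact cover}.\tag{2}$$

**Theorem 2.7.** For every $B\ge3$, PCliq$(G,\max,B)$ is strongly NP-hard on blow-ups of stars and on blow-ups of coronas.

*Proof.* For each $j\in[m]$ we construct a penalty $\Phi_j\ge0$ that vanishes exactly on two sets: the empty set, and the set of the three tokens belonging to $j$.

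Let $c_\tau$ be the number of tokens in $[\tau]$ that belong to $j$, and let $A_\tau=\{0,c_\tau\}\subseteq\mathbb Z_B$. Since $B\ge3$, we can choose $a_\tau\notin A_\tau$. Define $\pi_\tau(x)=(x-a_\tau-1)\bmod B$, with values in $\{0,\dots,B-1\}$. Then $\pi_\tau(x+1)=\pi_\tau(x)+1$ for $x\in A_\tau$. Put
$$\Phi_j(Y)=B\sum_{\tau=1}^T\mathbf 1[x_\tau\notin A_\tau]+\sum_{\tau\text{ not belonging to }j}\big(\pi_{\tau-1}(x_\tau)-\pi_{\tau-1}(x_{\tau-1})\big),$$
where $x_0=0$.

Consider term $\tau$ of the second sum. If $x_{\tau-1}\in A_{\tau-1}$, it equals $\mathbf 1[\tau\in Y]$. Otherwise it is at least $1-B$, while term $\tau-1$ of the first sum contributes $B$. So $\Phi_j\ge0$, with equality exactly if all tokens of $Y$ belong to $j$ and $x_\tau\in A_\tau$ for all $\tau$. As $1,2\notin A_T=\{0,3\}$, this holds for precisely the two desired sets.

Use registers $0,\dots,m$ with penalties $\Phi_0,\dots,\Phi_m$. In the star, the registers are the leaves, and the type of every token is the center. In the corona with clique $u_0,\dots,u_m$, register $0$ is $u_0$, register $j\ge1$ is the pendant node of $u_j$, and the tokens belonging to $j$ have type $u_j$.

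In both cases every assignment of penalty zero is admissible. By (2), such an assignment exists exactly if there is an exact cover. By Lemma 2.6, this is equivalent to $\mathrm{Opt}\le C$. ∎

For paths we need a planar problem. In *planar $\mathbb Z_B$-labeling* we are given a planar graph with oriented edges and a set $A_{uv}\subseteq\mathbb Z_B$ for each edge $uv$. We seek labels $y(v)\in\mathbb Z_B$ with $y(v)-y(u)\in A_{uv}$ for all edges.

**Lemma 2.8.** Planar $\mathbb Z_B$-labeling is NP-hard for every $B\ge3$.

*Proof.* For $B=3$ it contains planar 3-coloring [7]. For $B\ge4$ we reduce from 3-SAT with a planar variable–clause incidence graph [9].

Embed the incidence graph. Subdivide each edge once if the occurrence is negated, and twice otherwise. Call the variable nodes and the subdivision nodes *bits*, and require adjacent bits to have different labels. Put a node $o$ into each face and join it to every bit $b$ on the boundary, requiring $y(b)-y(o)\in\{0,1\}$.

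Let a clause node $c$ have the neighboring bits $b_0,\dots,b_{k-1}$, where $k\le3$. Require $y(c)-y(b_i)\ne i$ for each $i$. Also join $c$ to the node $o$ of one incident face, requiring $y(c)-y(o)\in\{0,\dots,k-1\}$. The resulting graph is planar.

The nodes $o,o'$ of two neighboring faces are both joined to two adjacent bits. The labels of these bits form the set $\{y(o),y(o)+1\}=\{y(o'),y(o')+1\}$, so $y(o)=y(o')$. Thus all face nodes have the same label, which we may take to be $0$. The bits then have labels $0$ or $1$, and $y(b_i)$ is the truth value of the corresponding literal.

Node $c$ can be labeled unless the values $i+y(b_i)$ cover $\{0,\dots,k-1\}$. These values are at most $3<B$, so they cover it exactly if all $y(b_i)$ are $0$. Hence a labeling exists exactly if the formula is satisfiable. ∎

**Theorem 2.9.** For every $B\ge3$, PCliq$(G,\max,B)$ is strongly NP-hard on blow-ups of paths.

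*Proof.* Take an instance of planar $\mathbb Z_B$-labeling. Every planar graph has a visibility representation, which can be computed in polynomial time [11]. It gives a numbering $1,\dots,m$ of the nodes, an interval $I_i$ for each node, and a point $\xi_{ij}\in I_i\cap I_j$ for each edge $ij$, such that $\xi_{ij}\notin I_k$ whenever $k$ lies strictly between $i$ and $j$.

Orient each edge towards its larger end, negating its set if necessary, and sort the edges by their points. Call a node *active* at an edge $e$ if it is incident with an edge before $e$, and also with $e$ or a later edge. No node strictly between the ends of $e$ is active at $e$.

Let $F$ be the path $r_0,u_1,r_1,\dots,u_m,r_m$ with registers $r_0,\dots,r_m$. A *reset* of $i$ is a group of $B$ consecutive tokens of type $u_i$. In an admissible assignment, let $y_i\in\mathbb Z_B$ count the tokens of type $u_i$ given to $r_{i-1}$ so far. A reset of $i$ can change $y_i$ to any value and changes no other $y_k$. After each complete reset, the number of tokens given to $r_i$ is $y_{i+1}-y_i$ modulo $B$, for $1\le i<m$.

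We create the tokens by going through the edges in order. For edge $ij$, first reset all nodes that are not active at it. Then test that the counts of $r_i,\dots,r_{j-2}$ are $0$ and that the count of $r_{j-1}$ lies in $A_{ij}$, all modulo $B$. Each failed test adds $1$ to the penalty of its register. The tests say that
$$y_i=\dots=y_{j-1}\qquad\text{and}\qquad y_j-y_i\in A_{ij}.$$

No node $k$ is reset between the tests of its first and its last edge, so $y_k$ has the same value at all edges incident with $k$. An admissible assignment of penalty zero therefore gives a labeling.

Conversely, suppose that a labeling is given. At the first edge of each node $k$, set $y_k$ to its label. At each edge $ij$, set $y_k=y_i$ for $i<k<j$, which is possible because these nodes are reset. Then all tests succeed. Lemma 2.6 completes the reduction. ∎

### 2.4 NP-hardness for ladders

For fixed $p\ge2$, the $p$-ladders have no large independent set to serve as registers. Instead, we store information in free places of heavy cliques, each of which accepts nodes of only one row.

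**Theorem 2.10.** For $2\le p\le B-1$, PCliq$(G,\max,B)$ is NP-hard on blow-ups of $p$-ladders.

*Proof.* For a row $i$, let $U_i$ consist of $B-p$ copies of $(0,i)$ and one copy of each other node of the row. It is a clique of size $B-1$. A node $(k,j)$ is not adjacent to $(k-1,i)$ if $j>i$, and not adjacent to $(k+1,i)$ if $j<i$. Hence
$$\text{a clique containing }U_i\text{ contains only copies of nodes of row }i.\tag{3}$$

*The gadget.* A gadget consists of the sets $U_i$ for $B$ rows, say $U_1,\dots,U_B$. Call the partition $\{U_1,\dots,U_B\}$ *open*. Call a partition into $B-1$ cliques of size $B$ *full*. Full partitions exist, because the copies in each column form a clique whose size is a multiple of $B$. Every feasible partition that is not full has at least $B$ cliques.

First give the nodes of $U_i$ the weight $2^{B-i}$. The open partition costs $2^B-1$. In any other feasible partition, let $U_i$ be the first of the sets that is not one of its cliques. By (3), $U_i$ meets at least two cliques. So the cost is at least $\sum_{l<i}2^{B-l}+2\cdot2^{B-i}=2^B$.

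In particular, the cheapest full partition costs $2^B-1+\Delta$ for an integer constant $\Delta\ge1$. Add $\Delta$ to all weights, call the result $\omega$, and put $\Gamma=B\Delta+2^B-1$. Under $\omega$, the open partition and the cheapest full partition both cost $\Gamma$. Every feasible partition that is neither open nor full costs at least $\Gamma+1$.

*The instance.* Take the exact cover instance, the tokens, and the penalty $\Phi_0$ of Section 2.3. Obtain $S$, $C$, and the weights $z_\tau$ from Lemma 2.5 with $\Lambda=2$. We build a blow-up of $L_{p,Bm+1}$ as follows.

- Each $j\in[m]$ gets a gadget on $B$ consecutive rows of its own.
- The three tokens belonging to $j$ are copies of nodes $(0,i)$, for three different rows $i$ of gadget $j$.
- The nodes of $S$ are copies of $(0,Bm+1)$.

The tokens and $S$ together form a clique.

Let $\varepsilon_j$ be the total weight of the tokens belonging to $j$, divided by $B$. This is an integer. For $j=m,\dots,1$, give gadget $j$ the weights $M_j\omega+\varepsilon_j$, where
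$$M_j=1+B\varepsilon_j+\text{(total weight of $S$, the tokens, and gadgets $j+1,\dots,m$)}.$$
All weights have polynomially many bits. In gadget $j$, the cheapest full partition costs $C_j=M_j\Gamma+(B-1)\varepsilon_j$, and the open partition costs $C_j+\varepsilon_j$. Every feasible partition that is neither open nor full costs at least $M_j(\Gamma+1)$.

*Optimal partitions.* We show by induction on $j$ that an optimal partition induces an open or full partition on gadget $j$. By the induction hypothesis and (3), no clique meets both gadget $j$ and an earlier gadget. So every clique that meets gadget $j$ has its heaviest node there.

If the induced partition is neither open nor full, these cliques cost at least $M_j(\Gamma+1)$. In that case, keep the cliques that meet earlier gadgets, partition gadget $j$ openly, and make all remaining nodes singletons. By the choice of $M_j$ this is cheaper, a contradiction.

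Let $J$ be the set of open gadgets. By (3), the only nodes outside the gadgets that can share a clique with a gadget node are the tokens belonging to some $j\in J$. Since $g$ is monotone, the total cost is at least
$$\sum_jC_j+\sum_{j\in J}\varepsilon_j+g\big(S\cup Y(J)\big)\ =\ C+\sum_j(C_j+\varepsilon_j)+\Phi_0\big(Y(J)\big).$$

This cost is attained for every $J\subseteq[m]$. Open the gadgets in $J$ and add their tokens to the corresponding sets $U_i$. Use cheapest full partitions for the other gadgets, and group $S\cup Y(J)$ greedily. By (2), the optimum equals $C+\sum_j(C_j+\varepsilon_j)$ exactly if there is an exact cover. ∎

### 2.5 The classification and its consequences

It remains to relate stars, paths, and coronas to independent sets. The following Ramsey-type fact is known; see [3]. We include a proof for completeness.

**Lemma 2.11.** Let $G$ be connected. Suppose that it has no induced path on $t$ nodes, no induced star with $t$ leaves, and no induced corona on $2t$ nodes. Then its independence number is bounded in terms of $t$.

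*Proof.* There are fewer than $t$ distance layers around any node. We bound their independence numbers by induction. Let $I$ be an independent set in one layer, and let $X$ be a minimal subset of the previous layer that dominates $I$. As there is no large star, $|I|\le t|X|$.

By minimality, each node of $X$ has a neighbor in $I$ that is adjacent to no other node of $X$. A clique of size $t$ in $X$ would therefore give a corona. Independent sets in $X$ are bounded by induction, so Ramsey's theorem bounds $|X|$. ∎

*Proof of Theorem 2.1.* The three cases are exhaustive and mutually exclusive. A closed class contains the induced subgraphs of its members, so a graph that it misses is not an induced subgraph of any member. In cases 1 and 2, Lemma 2.11 thus bounds the independence number of every component of every member. Components can be solved separately.

In case 1, there is a single $t$ such that no component contains an induced $L_{p,t}$ with $1\le p\le B-1$, and Theorem 2.2 applies. Case 2 follows from Theorems 2.4 and 2.10. Case 3 follows from Theorems 2.7 and 2.9. ∎

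Theorem 2.2 does not require a closed class. Passing to complements gives an exact algorithm for coloring sparse graphs.

**Corollary 2.12.** Fix $B$ and $t$, and let $f$ satisfy (E1) and (E2). On graphs with no subgraph $K_{t,t}$, a cheapest proper coloring with color classes of size at most $B$ can be found in polynomial time. This covers forests, planar graphs, and graphs of bounded degree.

*Proof.* For every $p\ge1$, the complement of $L_{p,2t}$ contains $K_{t,t}$ on the nodes $(0,i)$ with $i\le t$ and $(1,j)$ with $j>t$. Apply Theorem 2.2 to the complement of the given graph. ∎

**Corollary 2.13.** Fix $B\ge3$ and a closed class of chordal graphs. If its connected members have bounded independence number, then PCliq$(G,f,B)$ is polynomial on the class for all $f$ satisfying (E1) and (E2). Otherwise PCliq$(G,\max,B)$ is strongly NP-hard on it.

*Proof.* For $p\ge2$, the nodes $(0,1),(1,1),(1,2),(2,2)$ induce a 4-cycle in $L_{p,2}$. So case 2 of Theorem 2.1 does not occur. By Lemma 2.11, case 3 holds exactly if the connected members have unbounded independence number. ∎

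In particular, the problem is strongly NP-hard on proper interval graphs. Theorem 2.3 of [5] announces a pseudopolynomial algorithm for these graphs. Unless P = NP, no algorithm for them is polynomial in $n$ and $W$. The statement in [5] about a bounded number of distinct values is not affected.

Finally, the boundary between the cases moves with every value of $B$.

**Corollary 2.14.** For $p\ge3$, the class of blow-ups of $p$-ladders is in case 1 for $3\le B\le p$ and in case 2 for $B>p$.

*Proof.* The independence number in this class is at most $p$. It therefore suffices to show that the class misses $L_{q,t}$ for $2\le q<p$ and $t>p^q$.

Otherwise, two rows $i<j$ of $L_{q,t}$ are embedded with the same column pattern $\varphi:\mathbb Z_q\to\mathbb Z_p$. Their non-adjacent pairs force $\varphi(k+1)=\varphi(k)\pm1$. Since $\varphi$ misses a column, it is a closed walk on a path, so $\varphi(k-1)=\varphi(k+1)$ for some $k$.

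Now $(k,i)$ is adjacent to $(k-1,i)$ but not to $(k+1,j)$, and the opposite holds for $(k,j)$. This is impossible, because for $p\ge3$ the nodes of one column of a $p$-ladder have nested neighborhoods in any other column. ∎

The constant $\beta$ in Theorem 2.2 comes from Ramsey's theorem and is very large. Our hardness results carry over to the setting where $B$ is part of the input, but our algorithms do not. The classification in that setting remains open.
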